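# An asymptotically sharp threshold for inner iterations in nested Gauss-Seidel methods for positive definite systems

Claude

*Autonomous unpublished manuscript*

**Summary.** In the nested block Gauss-Seidel method, each diagonal system is treated by $p$ sweeps of the same method, down to a depth $d$. For Hermitian positive definite matrices the method converges for all $p$ and $d$. We study its worst-case rate when the condition number is at most a fixed $\kappa>1$ and every partition has at most $q$ blocks. Let $k=(\kappa-1)(2+\ln q)/\pi$. The number of outer sweeps needed per digit of accuracy is $O(d^2)$ if $p=1$, and is bounded independently of $d$ if $p>k^2+2\kappa$. We prove that it grows exponentially with $d$ if $2\le p\le(1-\varepsilon)k^2$, provided $q$ is sufficiently large in terms of $\kappa$ and $\varepsilon$. Thus additional inner iterations can be very harmful, even for matrices close to the identity. For large $q$ the growth factor per level has order $\min(p,k^2/p)$. The slow examples are real, and polynomial acceleration of the outer iteration does not repair them. Symmetric sweeps at every level give a rate independent of the depth for all $p$ and $q$.

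*Subject classifications:* AMS(MOS): 65F10; CR: G1.3.

## 1 Introduction

Let $A$ be a Hermitian positive definite matrix of order $n$. A partition of the unknowns of the system $Ax=b$ into blocks gives a decomposition

$$A=D-L-U,\qquad U=L^*,\tag{1}$$

with $D=\operatorname{diag}(D_j)$ and $L$ strictly block lower triangular. A block Gauss-Seidel sweep requires the solution of a system with each $D_j$. We are concerned with the method in which these systems are themselves partitioned and treated by $p$ sweeps, recursively.

A *nested partition* of depth $0$ leaves the matrix undivided. A nested partition of depth $d\ge1$ and *width* $q\ge 2$ is a partition (1) into at most $q$ blocks, together with a nested partition of depth $d-1$ and width $q$ of each $D_j$. The undivided blocks at the last level are the *leaves*.

**Algorithm 1.1 (Nested Block Gauss-Seidel).** One sweep for $Ax=b$ overwrites $x$ as follows. At depth $0$, set $x=A^{-1}b$. Otherwise, for each block $j$ in increasing order:

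1. Form $g=(b+Lx+Ux)^{(j)}$ with the current $x$.
2. Apply $p$ sweeps to $D_jx^{(j)}=g$, starting from the current $x^{(j)}$.

Nichols [8] proved that a convergent iteration placed inside another gives a convergent method once there are enough inner iterations. Lanzkron, Rose and Szyld [6] developed a theory of nested methods, with iterative block Gauss-Seidel as the leading example. Under regularity hypotheses on the splittings, which hold here if $A$ is an M-matrix, they obtained convergence for every number of inner iterations. They also proved monotonicity: raising the number of inner iterations per outer step cannot raise the spectral radius. Frommer and Szyld [4] extended the two-stage convergence theory to H-matrices. Castel, Migallón and Penadés [3] gave comparison theorems for parallel two-stage methods with positive definite matrices.

Positive definite matrices are a second class on which Algorithm 1.1 converges for every $p$ and every depth. We ask whether monotonicity survives in this class, at least approximately. *Can additional inner iterations make the method much slower on a well-conditioned matrix? If so, how many are needed to exclude this?*

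The two extreme cases are both fast. For $p=1$ the algorithm is the ordinary Gauss-Seidel method on the leaves. At bounded condition number, Oswald [9] showed that Gauss-Seidel needs $O(\log^2n)$ sweeps per digit, and that the logarithmic factor is necessary; see also [10]. As $p\to\infty$ the algorithm tends to exact block Gauss-Seidel, whose rate is controlled by the condition number and $q$. Much slower behavior of cyclic Gauss-Seidel is known for ill-conditioned matrices [11]. The identity of Xu and Zikatanov [12] gives the energy norm of a sweep in terms of its inner solvers. We know of no earlier determination of what happens under repeated nesting for intermediate $p$.

Let $T$ be the iteration matrix of one sweep, and let $\rho(T)$ be its spectral radius. For $\kappa>1$ put

$$\tau_d=\tau_d(p,q,\kappa)=\sup\frac1{1-\rho(T)},\qquad k=\frac{(\kappa-1)(2+\ln q)}{\pi}.\tag{2}$$

The supremum is over Hermitian positive definite matrices with spectral condition number at most $\kappa$, and over their nested partitions of depth $d$ and width $q$. Our answer is as follows, for any $0<\varepsilon<1$.

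| Inner iterations | Width | Behavior of $\tau_d$ as $d\to\infty$ |
|---|---|---|
| $p=1$ | any $q$ | $O(d^2)$ |
| $2\le p\le(1-\varepsilon)k^2$ | $q\ge q_0(\kappa,\varepsilon)$ | exponential growth |
| $p>k^2+2\kappa$ | any $q$ | bounded |

For fixed $\kappa$ and $q\to\infty$, the threshold is therefore asymptotic to $((\kappa-1)\ln q/\pi)^2$. For fixed $p\ge2$ the growth factor per level tends to $p$. A sweep then visits each leaf $p^{d-1}$ times, and the worst-case number of sweeps *increases* at nearly the same exponential rate.

In Sect. 2 we show that a Gauss-Seidel step adds a skew-Hermitian term to a matrix associated with the induced splitting. The upper bounds follow in Sect. 3. The main work is in Sect. 4, where we use this term to build error components that lose less energy at each new level, while the spectrum of $A$ stays in a fixed interval. In Sect. 5 we obtain the lower bounds and the threshold. Finally, Sect. 6 treats symmetric sweeps.

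The lower bounds are worst-case statements, and the matrices depend on $p$. The value of $q_0$ supplied by the proof is large, and we claim no lower bound for small widths such as $q=2$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A=(x^*Ax)^{1/2}$ for the energy norm, with the same symbols for the induced matrix norms. Inequalities between Hermitian matrices refer to the positive semidefinite order. We call $T$ a *contraction* for $A$ if $\|T\|_A<1$. The energy removed from an error $x$ is

$$\mathcal E_T(x)=\|x\|_A^2-\|Tx\|_A^2 .$$

If $I-T$ is nonsingular, then $T=M^{-1}N$ for the splitting $A=M-N$ with $M=A(I-T)^{-1}$. This is the induced splitting of [6, Lemma 2.3]. Define

$$Z(T)=M+N=A(I+T)(I-T)^{-1},\qquad W(T)=\tfrac12\bigl(Z(T)+Z(T)^*\bigr).$$

Thus $T=(Z(T)+A)^{-1}(Z(T)-A)$. For an inner iteration, these quantities are formed with the coefficient matrix of the inner system. The next lemma collects identities of the kind familiar from SOR theory [13].

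**Lemma 2.1.** *Let $I-T$ be nonsingular, and put $Z=Z(T)$, $W=W(T)$ and $v=(I-T)x$. Then:*

(a) *$Zv=A(I+T)x$ and $(Z+A)v=2Ax$.*

(b) *$v^*Wv=\mathcal E_T(x)$. In particular, $T$ is a contraction if and only if $W$ is positive definite.*

(c) *If $\eta=\|T\|_A<1$, then $c(T):=(1+\eta^2)/(1-\eta^2)$ is the least $c$ such that*

$$\|v\|_A^2+\|Zv\|_{A^{-1}}^2\le 2c\,v^*Wv\quad\text{for all }v.$$

*Proof.* Part (a) follows from the definition. Taking the real part of $(x-Tx)^*A(x+Tx)$ gives (b). By the parallelogram law, the left side in (c) is $2(\|x\|_A^2+\|Tx\|_A^2)$, so (c) follows from (b). $\square$

**Lemma 2.2.** *Let $R=\operatorname{diag}(R_j)$, where $R_j$ is a contraction for $D_j$. Let $T$ be the iteration matrix of a block Gauss-Seidel step whose $j$th inner solver has iteration matrix $R_j$. Then*

$$Z(T)=Z(R)+U-L,\qquad W(T)=W(R),\tag{3}$$

*and $T$ is a contraction for $A$.*

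*Proof.* The new error $x'$ satisfies $x'=Rx+(I-R)D^{-1}(Lx'+Ux)$. Equivalently, $M(x'-x)=-Ax$ with the nonsingular matrix $M=D(I-R)^{-1}-L$. Hence

$$Z(T)=2M-A=\bigl(2D(I-R)^{-1}-D\bigr)+U-L.$$

Since $U-L$ is skew-Hermitian, $W(T)=W(R)$. Now apply Lemma 2.1(b). $\square$

In Algorithm 1.1 we have $T=0$ at depth $0$. At greater depth, $R_j=T_j^p$, where $T_j$ is the sweep for $D_j$. By induction every sweep is a contraction.

The number $k$ enters through a block form of the known estimate for triangular truncation [1, 7]. We include a proof.

**Lemma 2.3.** *If $I\le A\le\kappa I$ and (1) has at most $q$ blocks, then $\|U-L\|\le k$ and $\|L\|\le(\kappa-1+k)/2$.*

*Proof.* For $1\le r\le q$ let $\vartheta_r=(2r-1)\pi/q$ and $\zeta_r=e^{i\vartheta_r}$. Since $\zeta_r^q=-1$, we have $\sum_{m=1}^{q-1}\zeta_r^m=i\cot(\vartheta_r/2)$. Consequently

$$\frac iq\sum_{r=1}^q\cot(\vartheta_r/2)\,\zeta_r^{-l}=\operatorname{sgn}l\qquad(|l|<q).$$

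Let $V_r$ be the unitary matrix that multiplies block $j$ by $\zeta_r^j$. Comparing blocks gives

$$L-U=\frac iq\sum_{r=1}^q\cot(\vartheta_r/2)\,V_r\Bigl(A-\frac{\kappa+1}2I\Bigr)V_r^*.$$

The matrix in parentheses has norm at most $(\kappa-1)/2$, and

$$\frac1q\sum_{r=1}^q|\cot(\vartheta_r/2)|\le\frac4\pi\sum_{r\le q/2}\frac1{2r-1}\le\frac2\pi(2+\ln q).$$

This proves the first bound. The second follows from $2L=(D-A)-(U-L)$ and $\|D-A\|\le\kappa-1$. $\square$

## 3 Convergence of nested iterations

In this section we give two upper bounds, one useful for large $p$ and one for small $p$. Both hold for every width $q$ and depth $d\ge1$. Scaling $A$ does not change $T$, so in the proofs we assume $I\le A\le\kappa I$. All diagonal blocks inherit these inequalities. The first proof uses a recursion over levels, as in the analysis of the multigrid W-cycle [5].

**Theorem 3.1.** *Let $A$ have condition number at most $\kappa$, and put $\Lambda=k^2+2\kappa$. The sweep of Algorithm 1.1 satisfies*

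$$\frac1{1-\|T\|_A}\le2\Lambda\sum_{j=0}^{d-1}\Bigl(\frac\Lambda p\Bigr)^j .$$

*In particular, if $p>\Lambda$, then $\tau_d\le2\Lambda p/(p-\Lambda)$ for all $d$.*

*Proof.* Fix $v$, and put $a=\|v\|_D$ and $b=\|Z(R)v\|_{D^{-1}}$. By (3) and Lemma 2.3,

$$\|v\|_A^2+\|Z(T)v\|_{A^{-1}}^2\le\kappa a^2+(\sqrt\kappa\,b+ka)^2\le\Lambda(a^2+b^2).$$

Since $W(T)=W(R)$, Lemma 2.1(c) gives $c(T)\le\Lambda c(R)$.

For a contraction of norm $\eta>0$ we have $c-1=2/(\eta^{-2}-1)$. Since $\eta^{-2p}-1\ge p(\eta^{-2}-1)$, it follows that $c(T_j^p)\le1+c(T_j)/p$. This also holds if $T_j=0$.

Let $c_d$ be the supremum of $c(T)$ at depth $d$. We have shown that $c_1\le\Lambda$ and $c_d\le\Lambda+(\Lambda/p)c_{d-1}$. The theorem follows because $1/(1-\|T\|_A)\le2c(T)$. $\square$

The proof uses only that each $R_j$ is a product of at least $p$ sweeps. The bound therefore remains valid when the number of inner iterations varies among blocks, levels and calls, provided it is never below $p$.

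**Theorem 3.2.** *Let $A$ have condition number at most $\kappa$. The sweep of Algorithm 1.1 satisfies*

$$\frac1{1-\|T\|_A}\le2(\kappa+k)^2\Bigl(\sum_{j=0}^{d-1}p^{j/2}\Bigr)^2 .$$

*In particular, $\tau_d\le2(\kappa+k)^2d^2$ for $p=1$, and $\tau_d\le24(\kappa+k)^2p^{d-1}$ for $p\ge2$.*

*Proof.* Suppose $W(T)\ge wI$. Given $x$, put $v_l=(I-T)T^lx$ for $0\le l<p$. Then

$$\mathcal E_{T^p}(x)=\sum_lv_l^*W(T)v_l\ge\frac wp\Bigl\|\sum_lv_l\Bigr\|^2=\frac wp\|(I-T^p)x\|^2,$$

so $W(T^p)\ge(w/p)I$. At depth $1$ we have $W(T)=D\ge I$. By (3) and induction, $W(T)\ge p^{1-d}I$ at depth $d$.

Next we find numbers $u_d$ such that, at depth $d$,

$$\|Ax\|\le u_d\,\mathcal E_T(x)^{1/2}\quad\text{for all }x.\tag{4}$$

We may take $u_0=\sqrt\kappa$. If (4) holds for $T$, it holds for $T^p$, because $\mathcal E_{T^p}\ge\mathcal E_T$. By Lemma 2.1, (4) is equivalent to

$$\|(Z(T)+A)v\|\le2u_d\,(v^*W(T)v)^{1/2}\quad\text{for all }v.$$

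Now $Z(T)+A=Z(R)+D-2L$. Hence we may take

$$u_d=u_{d-1}+\tfrac12(\kappa-1+k)\,p^{(d-1)/2},$$

which gives $u_d\le(\kappa+k)\sum_{j<d}p^{j/2}$. Since $\|x\|_A\le\|Ax\|$, inequality (4) implies $1-\|T\|_A^2\ge u_d^{-2}$. $\square$

The case $p=1$ is a form of Oswald's bound [9].

## 4 Slow modes

A scalar model explains the construction, although it plays no part in the proofs. If $A=1$, then squaring $T$ changes $z=Z(T)$ into $(z+z^{-1})/2$. By (3), a Gauss-Seidel step adds an imaginary constant. For $s>1$ the map $z\mapsto(z+z^{-1})/2+is$ has an attracting fixed point on the imaginary axis, where $|T|=1$.

With finitely many blocks we cannot give every block the same shift $is$, and a fixed error at each level would stop the approach to the axis. We therefore compensate exactly, by tuning the exceptional blocks to different points of the axis.

For real $y$ put $\lambda(y)=(iy-1)/(iy+1)$, so that $\lambda(\cot\varphi)=e^{2i\varphi}$. The interval $|y|\le1$ corresponds to the closed left half of the unit circle. For $p\ge2$, every point of the circle has a $p$th root in that half. The following definition is modeled on the inequality in Julia's lemma [2].

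**Definition 4.1.** A contraction $T$ for $A$ has a *$y$-mode with defect $\delta$* if there is a vector $e$ with $\|e\|=1$ and $Ae=e$ such that

$$|e^*(Z(T)-iyI)v|^2\le\delta\,v^*W(T)v\quad\text{for all }v.\tag{5}$$

If $v=(I-T)x$, then $(Z(T)-iyA)v=(1+iy)A(T-\lambda(y)I)x$. Thus (5) is equivalent to

$$|e^*(T-\lambda(y)I)x|^2\le\frac\delta{1+y^2}\,\mathcal E_T(x)\quad\text{for all }x.\tag{6}$$

We first record the effect of inner iterations on a mode.

**Lemma 4.2.** *If $T$ has a $y$-mode with defect $\delta$ and $\lambda(y)^p=\lambda(y')$, then $T^p$ has a $y'$-mode with defect $p\delta(1+y'^2)/(1+y^2)$.*

*Proof.* With $\lambda=\lambda(y)$ we have

$$e^*(T^p-\lambda^pI)x=\sum_{l=0}^{p-1}\lambda^{p-1-l}e^*(T-\lambda I)T^lx.$$

Apply the Cauchy-Schwarz inequality, (6), and the identity $\sum_{l<p}\mathcal E_T(T^lx)=\mathcal E_{T^p}(x)$. $\square$

The next lemma supplies the coupling between blocks. It nearly attains the bound of Lemma 2.3 on a vector that the coupling annihilates.

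**Lemma 4.3.** *Let $\kappa>1$ and $0<\varepsilon<1$. There are numbers $0<\alpha<1<\beta<\kappa\alpha$ such that the following holds for all sufficiently large $q$. There are $\theta_1,\dots,\theta_q\in[0,1]$, at most $q/\ln^5q$ of them different from $1$, and for each real $s$ with $|s|\le(1-\varepsilon)k$ there is a Hermitian $q\times q$ matrix $J$ with zero diagonal such that*

$$\alpha I\le I+J\le\beta I,\qquad\sum_{l>j}J_{jl}=-\sum_{l<j}J_{jl}=\frac{is\theta_j}2\quad(1\le j\le q).\tag{7}$$

*Proof.* Put $h=(1-\varepsilon/2)(\kappa-1)$, and choose $\alpha<1$ and $\beta>1+h$ with $\beta<\kappa\alpha$. Limits below are taken as $q\to\infty$.

*Part 1: a symbol.* Set

$$m=\lfloor q/(3\ln^5q)\rfloor,\qquad t_1=\ln q,\qquad t_2=m/\ln^2q,\qquad t_3=m/\ln q.$$

With $\chi$ denoting an indicator function, let

$$f=h\chi_{(t_1,t_2)}-a\chi_{(-1,1)}-b\chi_{(-t_3,t_3)}.$$

We choose $a,b$ so that $\int f\,dt=\int f\,(1+t^2)^{-1}dt=0$. These conditions read

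$$\frac{2a}{t_3}+2b=\frac{h(t_2-t_1)}{t_3},\qquad\frac\pi2a+2b\arctan t_3=h(\arctan t_2-\arctan t_1).$$

The coefficient matrix has a nonsingular limit and the right sides tend to zero. Hence $a,b\to0$, and $-o(1)\le f\le h+o(1)$ uniformly.

For $0<\vartheta<2\pi$ let $t=\cot(\vartheta/2)$, and define

$$\psi_l=\frac1{2\pi}\int_0^{2\pi}\frac{f(t)}{|1-e^{i\vartheta}|^2}\,e^{il\vartheta}\,d\vartheta .$$

We have $|1-e^{i\vartheta}|^2=4/(1+t^2)$, $\sin\vartheta=2t/(1+t^2)$ and $|d\vartheta|=2\,dt/(1+t^2)$. The two conditions on $f$ therefore give $\psi_0=0$ and $\operatorname{Re}\psi_1=0$. Moreover $\psi_1=ik'/2$, where

$$k'=\frac1\pi\int\frac{tf(t)}{1+t^2}\,dt=\frac h{2\pi}\ln\frac{1+t_2^2}{1+t_1^2}=(1+o(1))\frac{h\ln q}\pi .$$

In particular, $k'\ge(1-\varepsilon)k$ for large $q$.

*Part 2: the matrix.* For integers $j,l$ put

$$\phi_j=\max\{0,\min(1,j/m,(q-j)/m)\},\qquad G_{jl}=\phi_j\phi_l\psi_{l-j}.$$

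Define the Hermitian matrix $H$ by

$$H_{jl}=G_{jl}-G_{j-1,l}-G_{j,l-1}+G_{j-1,l-1}\qquad(1\le j,l\le q).$$

Its diagonal vanishes because $\psi_0=\operatorname{Re}\psi_1=0$. Since $\phi_0=\phi_q=0$, telescoping shows that its row sums vanish and that

$$\sum_{l>j}H_{jl}=G_{j-1,j}=\frac{ik'\theta_j}2,\qquad\theta_j:=\phi_{j-1}\phi_j .$$

At most $2m$ of the $\theta_j$ differ from $1$.

*Part 3: the spectrum.* Extend $x\in\mathbb C^q$ by zero. Then

$$x^*Hx=\frac1{2\pi}\int_0^{2\pi}\frac{f(t)}{|1-e^{i\vartheta}|^2}\Bigl|\sum_l\phi_l(x_l-x_{l+1})e^{il\vartheta}\Bigr|^2d\vartheta .$$

The sum equals $(1-e^{-i\vartheta})X_1+X_2$, where

$$X_1=\sum_l\phi_lx_le^{il\vartheta},\qquad X_2=\sum_l(\phi_{l+1}-\phi_l)x_{l+1}e^{il\vartheta}.$$

In $L^2(d\vartheta/2\pi)$ these functions have norms at most $\|x\|$ and $\|x\|/m$, respectively. On the support of $f$ we have $|1-e^{-i\vartheta}|^{-1}\le t_3$. The restriction of $X_1+X_2/(1-e^{-i\vartheta})$ to that support thus has norm at most $(1+1/\ln q)\|x\|$. It follows that

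$$-o(1)I\le H\le(h+o(1))I.$$

Take $J=(s/k')H$ for $s\ge0$, and $J=(|s|/k')\overline H$ for $s<0$. $\square$

For the rest of this section we fix $\kappa,\varepsilon,\alpha,\beta$ and $q$ as in Lemma 4.3, and write $k_0=(1-\varepsilon)k$. Let $\mathcal A_d$ be the set of Hermitian matrices of order $q^d$ with unit diagonal and spectrum in $[\alpha,\beta]$. We partition them into $q$ equal blocks at each of $d$ levels.

**Lemma 4.4.** *Let $y$ and $s$ be real, with $|s|\le k_0$. For $1\le j\le q$ let $D_j\in\mathcal A_d$ have sweep $T_j$, and suppose that $T_j^p$ has a $(y+s\theta_j)$-mode with defect $\delta_j$. Then there is $A\in\mathcal A_{d+1}$ whose sweep has a $y$-mode with defect $q^{-1}\sum_j\delta_j$.*

*Proof.* Let $e_j$ be the vectors of the given modes. Let $E=\operatorname{diag}(e_1,\dots,e_q)$, a matrix with $q$ orthonormal columns. With $J$ from Lemma 4.3, put

$$A=D+EJE^*,\qquad e=q^{-1/2}E(1,\dots,1)^T.$$

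The diagonal blocks of $A$ are the $D_j$. Since $DE=E$, the matrix $A$ acts as $I+J$ on the range of $E$, and as $D$ on its orthogonal complement. Hence $A\in\mathcal A_{d+1}$. The row sums of $J$ vanish, so $Ae=e$.

By (7), block $j$ of $(U-L)e$ is $-is\theta_jq^{-1/2}e_j$. Using (3) and $(U-L)^*=-(U-L)$, we obtain

$$e^*(Z(T)-iyI)v=q^{-1/2}\sum_je_j^*\bigl(Z(T_j^p)-i(y+s\theta_j)I\bigr)v^{(j)} .$$

By (5) and the Cauchy-Schwarz inequality, the squared modulus of this expression is at most

$$\Bigl(\frac1q\sum_j\delta_j\Bigr)\sum_j(v^{(j)})^*W(T_j^p)v^{(j)}.$$

The last sum equals $v^*W(T)v$ by (3). $\square$

We now repeat this construction through all the levels.

**Lemma 4.5.** *Let $p\ge2$, and let $Y,y_*$ be real numbers with*

$$\lambda(Y)^p=\lambda(y_*),\qquad\max(1,|Y|)+|y_*|\le k_0.\tag{8}$$

*Put*

$$g=\frac{1+Y^2}{p(1+y_*^2)},\qquad\mu=\frac1g+\frac{p(1+k^2)}{\ln^5q}.$$

*For every $d\ge1$ and every $y$ with $|y|\le\max(1,|Y|)$, some $A\in\mathcal A_d$ has a sweep with a $y$-mode of defect $\sigma_d=(1+k^2)\mu^{d-1}$.*

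*Proof.* For $d=1$ take $A=I$. Then $T=0$, and (5) holds with $\delta=1+y^2\le\sigma_1$.

Assume the assertion at depth $d$. Lemma 4.2 then provides two kinds of blocks in $\mathcal A_d$.

(i) Starting from a $Y$-mode, we obtain a block for which the $p$th power of the sweep has a $y_*$-mode with defect $\sigma_d/g$.

(ii) For any $y'$ with $|y'|\le k$, choose a $p$th root of $\lambda(y')$ in the left half of the circle. Starting from the corresponding mode, we obtain a block for which the $p$th power of the sweep has a $y'$-mode with defect $p(1+k^2)\sigma_d$.

Given $y$, put $s=y_*-y$. By (8), $|s|\le k_0$. Each number $y+s\theta_j$ lies between $y$ and $y_*$, so its modulus is at most $k$. Apply Lemma 4.4, using (i) when $\theta_j=1$ and (ii) otherwise. The proportion of blocks of the second kind is at most $1/\ln^5q$. The mean defect is therefore at most $\mu\sigma_d$. $\square$

Since sweeps need not be normal, a mode with small defect does not by itself give an eigenvalue near the circle. One further level converts it into one.

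**Lemma 4.6.** *There are $\delta_0,C_0>0$, depending only on $\alpha,\beta,\kappa$, with the following property. Let $\alpha I\le A_0\le\beta I$. Let $S$ be a contraction for $A_0$ having a $y$-mode with $|y|\le1$ and defect $\delta\le\delta_0$. Then there is a matrix $F$ such that*

$$A=\begin{bmatrix}A_0&-F\\-F^*&A_0\end{bmatrix}$$

*is positive definite with condition number at most $\kappa$, and the block Gauss-Seidel step with $R=\operatorname{diag}(S,S)$ has an eigenvalue within $C_0\delta$ of $\lambda(y)$.*

*Proof.* Let $e$ be the vector of the mode, and put $\lambda=\lambda(y)$ and $r=Se-\lambda e$. Expanding $\|Se\|_{A_0}^2$ gives

$$\mathcal E_S(e)+\|r\|_{A_0}^2=-2\operatorname{Re}(\bar\lambda e^*r)\le2|e^*r|.$$

By (6), $|e^*r|^2\le\delta\,\mathcal E_S(e)$. Hence $|e^*r|\le2\delta$ and $\|r\|_{A_0}^2\le4\delta$.

Put

$$v=(I-S)e=(1-\lambda)e-r,\qquad w=(I+S)e=(1+\lambda)e+r,$$

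so that $Z(S)v=A_0w$. The bounds on $r$ give

$$v^*A_0v=|1-\lambda|^2+O(\delta),\qquad v^*A_0w=(1-\bar\lambda)(1+\lambda)+O(\delta).$$

Since $|1-\lambda|\ge\sqrt2$, we have $z:=v^*A_0w/v^*A_0v=iy+O(\delta)$. The vector $h=A_0(w-zv)$ satisfies $v^*h=0$ and $\|h\|=O(\sqrt\delta)$.

For small $\delta$ we have $\|v\|\ge1$ and $|1\pm z|\ge1/2$. Define

$$F=\frac1{\|v\|^2}\Bigl(\frac{vh^*}{1-\bar z}-\frac{hv^*}{1+z}\Bigr).$$

Then $\|F\|=O(\sqrt\delta)$. Because $\beta<\kappa\alpha$, the assertions about $A$ hold when $\delta_0$ is small enough.

Finally, $Fv=-h/(1+z)$ and $F^*v=h/(1-z)$. Let $u$ be the vector with both blocks equal to $v$. By (3),

$$(Z(T)-zA)u=\begin{bmatrix}h+(1+z)Fv\\h-(1-z)F^*v\end{bmatrix}=0.$$

Thus $T$ has the eigenvalue $(z-1)/(z+1)=\lambda+O(\delta)$. $\square$

## 5 Failure of monotonicity

We can now prove the main lower bound. It shows that the eigenvalues of a sweep can come exponentially close to every point of the unit circle.

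**Theorem 5.1.** *Let $\kappa>1$ and $0<\varepsilon<1$. There is $q_0=q_0(\kappa,\varepsilon)$ such that the following holds for all $q\ge q_0$ and $p\ge2$. Put*

$$\gamma=\begin{cases}(1-\varepsilon)\,p,&p\le\varepsilon k/2,\\[2pt](1-\varepsilon)\,p\,(\pi+p/k)^{-2},&p>\varepsilon k/2,\end{cases}$$

*and suppose $\gamma>1$. Then there is a constant $C$ such that, for every sufficiently large $d$, some real symmetric positive definite matrix $A$ has these properties:*

(a) *Its condition number is at most $\kappa$, and its order satisfies $q^{d-2}\le n\le(q\gamma)^d$.*

(b) *It has a nested partition of depth $d$ and width $q$ whose leaves are identity matrices.*

(c) *Every point of the unit circle is within $C\gamma^{-d}$ of an eigenvalue of the corresponding sweep $T$.*

*In particular, $\tau_d\ge\gamma^d/C$ for all large $d$.*

*Proof.* We use Sect. 4 with $\varepsilon/4$ in place of $\varepsilon$, so that $k_0=(1-\varepsilon/4)k$. The proof has two parts. First we arrange that $\mu\le1/\gamma$ in Lemma 4.5. Then we assemble the matrix.

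*Part 1.* We take $Y=\cot(\xi/p)$ and $y_*=\cot\xi$, with $0<\xi/p\le\pi/2$ and $\sin\xi\ne0$. Then

$$\lambda(Y)^p=\lambda(y_*),\qquad0\le Y\le\frac p\xi,\qquad g=\frac{\sin^2\xi}{p\sin^2(\xi/p)}\ge p\,\frac{\sin^2\xi}{\xi^2}.$$

If $p\le\varepsilon k/2$, choose $\xi=\sqrt\varepsilon$. Then $Y\le k/2$ and $|y_*|\le\varepsilon^{-1/2}$, so (8) holds for large $q$. Also $g\ge(1-\varepsilon/3)p$.

If $p>\varepsilon k/2$, let $\xi$ be the least odd multiple of $\pi/2$ that is at least $p/k_0$. Either $\xi=\pi/2$ or $\xi<3p/k_0$, so $\xi/p\le\pi/2$ once $k_0\ge2$. Now $y_*=0$ and $Y\le k_0$, so (8) holds. Since $\xi\le\pi+p/k_0$,

$$g\ge p\,(\pi+p/k_0)^{-2}\ge(1-\varepsilon/2)\,p\,(\pi+p/k)^{-2}.$$

In both cases $pg\le1+k^2$. Therefore

$$\mu g\le1+\frac{(1+k^2)^2}{\ln^5q}.$$

The right side does not depend on $p$ and tends to $1$ as $q\to\infty$. For large $q$ we obtain $1/\mu\ge(1-\varepsilon/2)g\ge\gamma$.

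*Part 2.* Constants in this part are independent of $d$ and of the chosen point of the circle. Given $\zeta$ with $|\zeta|=1$, choose $y,y_0\in[-1,1]$ with $\lambda(y)^p=\zeta$ and $\lambda(y_0)^p=\lambda(y)$.

By Lemma 4.5 there is $A_0\in\mathcal A_{d-2}$ whose sweep $T_0$ has a $y_0$-mode with defect $O(\gamma^{-d})$. By Lemma 4.2, $S=T_0^p$ has a $y$-mode with defect $O(\gamma^{-d})$. For large $d$, Lemma 4.6 gives a matrix with a nested partition of depth $d-1$ whose sweep $T_1$ has an eigenvalue $\lambda(y)+O(\gamma^{-d})$.

Use two uncoupled copies of this matrix as the blocks of a matrix $A_\zeta$ of depth $d$. Its sweep is $\operatorname{diag}(T_1^p,T_1^p)$, which has an eigenvalue $\zeta+O(\gamma^{-d})$. The matrix $A_\zeta$ has order $4q^{d-2}$ and unit diagonal. By the bound on $F$ in the proof of Lemma 4.6, its spectrum lies within $O(\gamma^{-d/2})$ of $[\alpha,\beta]$.

All the $A_\zeta$ have the same nested partition. Form their direct sum over $\lceil\gamma^d\rceil$ equally spaced points $\zeta$, merging corresponding blocks at every level. The resulting matrix $B$ has identity leaves, and its sweep is the direct sum of the individual sweeps. For large $d$ its condition number is at most $\kappa$, because $\beta<\kappa\alpha$.

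Finally, replace each entry $a+ib$ of $B$ by the real block $\begin{bmatrix}a&-b\\b&a\end{bmatrix}$. The resulting real symmetric matrix $A$ is similar to $B\oplus\overline B$, with corresponding blocks merged, by a unitary transformation acting within the leaves. The same similarity relates the sweeps. Hence (b) and (c) hold. The order of $A$ is $8\lceil\gamma^d\rceil q^{d-2}$, which satisfies (a) for $q\ge4$. $\square$

Combining this with Theorem 3.1 locates the threshold.

**Corollary 5.2 (Threshold).** *Let $\kappa>1$ and $0<\varepsilon<1$, and let $q$ be sufficiently large in terms of $\kappa$ and $\varepsilon$. Then $\tau_d$ grows exponentially with $d$ for every $p$ with $2\le p\le(1-\varepsilon)k^2$, and is bounded in $d$ for every $p\ge(1+\varepsilon)k^2$.*

*Proof.* For large $q$ we have $\varepsilon k^2>2\kappa$, so the second assertion follows from Theorem 3.1. For the first, apply Theorem 5.1 with $\varepsilon/4$. If $p\le\varepsilon k/8$, then $\gamma\ge3/2$. In the remaining range, uniformly in $p$,

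$$\gamma=\frac{1-\varepsilon/4}{(\pi/\sqrt p+\sqrt p/k)^2}\ge\frac{1-\varepsilon/4}{(\sqrt{1-\varepsilon}+o(1))^2},$$

which exceeds $1$ for large $q$. $\square$

Below the threshold, both exponential bounds of Sect. 3 have the correct asymptotic growth factor, each in its own range. Let $\gamma_-$ and $\gamma_+$ be the lower and upper limits of $\tau_d^{1/d}$ as $d\to\infty$.

**Corollary 5.3.** *Fix $\kappa>1$, let $q\to\infty$, and let $p=p(q)$ satisfy $2\le p\le k^2$. Then*

$$\frac{1-o(1)}{(\pi+1)^2}\min\Bigl(p,\frac{k^2}p\Bigr)\le\gamma_-\le\gamma_+\le(1+o(1))\min\Bigl(p,\frac{k^2}p\Bigr).$$

*If $p/k\to0$ or $p/k\to\infty$, then both $\gamma_-$ and $\gamma_+$ are asymptotic to $\min(p,k^2/p)$.*

*Proof.* Theorems 3.1 and 3.2 give $\gamma_+\le\min(p,(k^2+2\kappa)/p)$. Theorem 5.1 gives $\gamma_-\ge\gamma$ when $\gamma>1$, and this inequality is trivial otherwise. Since $\varepsilon$ is arbitrary,

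$$\gamma_-\ge(1-o(1))\,p\,(\pi+p/k)^{-2}$$

in all cases, and $\gamma_-\ge(1-o(1))p$ if $p/k\to0$. The assertions follow. $\square$

We have not determined the exact asymptotic growth factor when $p$ is comparable to $k$.

The last result of this section compares nested and ordinary Gauss-Seidel on the same matrices. It also covers damping and Chebyshev acceleration of the outer iteration, since $r$ steps of either have iteration matrix $P(T)$ with $\deg P\le r$ and $P(1)=1$.

**Corollary 5.4.** *For every $\kappa>1$ and $p\ge2$ there are a width $q$, a constant $c>0$, and real symmetric positive definite matrices of arbitrarily large order $n$ and condition number at most $\kappa$ with the following properties. Point Gauss-Seidel has energy contraction factor at most $1-c/\ln^2n$. For a suitable nested partition of width $q$, the sweep $T$ with $p$ inner iterations satisfies*

$$\rho(P(T))\ge1-rn^{-c}$$

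*for every polynomial $P$ of degree at most $r$ with $P(1)=1$.*

*Proof.* Take the matrices of Theorem 5.1 with $\varepsilon=1/4$ and $q\ge q_0$ so large that $p\le k/8$. Their leaves are identity matrices, so Algorithm 1.1 with one inner iteration is point Gauss-Seidel. Since $d=O(\ln n)$, the first assertion follows from Theorem 3.2.

Let $|P|$ attain its maximum $m\ge1$ over the unit circle at $\zeta$. Bernstein's inequality gives $|P'|\le rm$ on the closed unit disk. Evaluating $P$ at an eigenvalue within $C\gamma^{-d}$ of $\zeta$ yields

$$\rho(P(T))\ge m\max(0,\,1-Cr\gamma^{-d})\ge1-Cr\gamma^{-d}.$$

Since $n\le(q\gamma)^d$, we have $C\gamma^{-d}\le n^{-c}$ for large $d$ whenever $c<\ln\gamma/\ln(q\gamma)$. $\square$

## 6 Nested symmetric iteration

The construction of Sect. 4 relies on the skew-Hermitian term in (3). Consider now the variant of Algorithm 1.1 in which a sweep, at every level, passes through the blocks in increasing order and then in decreasing order. At each visit to a block, $p$ sweeps of the same kind are applied. For this variant no lower limit on $p$ is needed.

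**Theorem 6.1.** *Let $A$ be Hermitian positive definite with condition number at most $\kappa$. For every $p\ge1$ and every nested partition of width $q$, of any depth, the symmetric sweep satisfies*

$$\|T\|_A=\rho(T),\qquad\frac{1+\rho(T)}{1-\rho(T)}\le(\kappa+k)^2 .$$

*Proof.* Scale $A$ so that $I\le A\le\kappa I$. We show by induction on the depth that $Z(T)$ is Hermitian and

$$A\le Z(T)\le(\kappa+k)^2I.\tag{9}$$

These properties imply that $T$ is self-adjoint in the energy inner product, with spectrum in $[0,1)$. They give the theorem, because $(1+\rho(T))/(1-\rho(T))$ is the largest eigenvalue of $A^{-1}Z(T)$. They also imply that $Z(T^p)$ is Hermitian and $A\le Z(T^p)\le Z(T)$.

At depth $0$ we have $Z(T)=A$, so (9) holds. For the inductive step put $Z_0=Z(R)$ and $Q=A+U-L$. Then

$$I\le Z_0\le(\kappa+k)^2I,\qquad\|Q\|\le\kappa+k,\qquad Q+Q^*=2A.$$

By Lemma 2.2, the forward pass induces the splitting matrix $M=(Z_0+Q)/2$. Interchanging $L$ and $U$ shows that the backward pass induces $M^*$. Since $M+M^*-A=Z_0$, their composition induces $MZ_0^{-1}M^*$. Hence

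$$Z(T)=2MZ_0^{-1}M^*-A=\tfrac12\bigl(Z_0+QZ_0^{-1}Q^*\bigr)\le(\kappa+k)^2I,$$

and

$$Z(T)-A=\tfrac12(Z_0-Q)Z_0^{-1}(Z_0-Q)^*\ge0 .$$

This proves (9). $\square$
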